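\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A contraction proof of the Weinberg--Zou matching equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When students apply to only a few colleges, how many end up at their first choice, their second, and so on? Weinberg and Zou (2016) answer this question with a system of non-linear equations. In their market, $n$ students have uniformly random lists of constant length, the ratio of universities to students is constant, and universities rank applicants by independent noisy signals. We give a short, self-contained proof of their theorem.

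The proof rests on one observation: an extra proposal causes at most one extra rejection, and causes none if nobody else proposes to the same university. This makes the system a contraction. The uniqueness of its solution and the concentration of the student-optimal stable matching around it then follow together, with error $O(\sqrt{\log n/n})$ in place of $o(1)$.
\end{abstract}

\section{Introduction}

A student who is turned down by one college competes for a seat at another, where she may displace someone else. For this reason it is hard to predict the effect of letting everyone send more applications. Weinberg and Zou~\cite{WZ16} proposed a simple random market in which the prediction can be made, and used it to argue that cheap applications can hurt students and colleges alike.

Their main theorem is a consistency condition. The students who propose to their second choice are the ones rejected by their first, and likewise further down the list. If the proposals were independent and uniformly random, we could compute the numbers of rejections from the numbers of proposals, and the latter would have to solve a fixed-point equation. The theorem says that in a large market the expected numbers of proposals do solve it, up to a vanishing error.

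A proof has to overcome two obstacles. First, the proposals are not an independent sample, since whether one is made depends on where the others landed. Second, the equation is non-linear, so we may pass to expectations only after showing that the numbers of proposals are concentrated. In this paper we handle both without following the course of the matching algorithm. We deal the proposals from shuffled decks, which reduces the first obstacle to a union bound. We then observe that the equation is a contraction, which removes the second.

\subsection{Overview of Results}

We work in the model of~\cite{WZ16}: there are $n$ students with independent, uniformly random lists of length $K$, and $Mn$ universities of capacity $L$, where $K$ and $M$ are constants. Theorem~\ref{thm:main} shows that the equations have exactly one solution, that the fractions of students proposing to their first, second, \dots\ choices are within expected distance $O(\sqrt{\log n/n})$ of it, and that their expectations satisfy the equations up to the same error. The last statement is the main theorem of~\cite{WZ16} (Theorem~3 there), with a rate. It holds for every capacity and all signal distributions.

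The whole proof is in Section~\ref{sec:proof} and consists of three short lemmas. Besides the Gale--Shapley theorem, it uses only the bounded differences inequality and Banach's fixed-point theorem. It needs no rejection chains, correlation inequalities, differential equations or Poisson approximation.

The rest of the paper recovers the companion results of~\cite{WZ16}, none of which is used in the main proof. Their Theorem~4 and Corollary~1, on uniqueness, follow in a few lines (Section~\ref{sec:unique}). Section~\ref{sec:limit} evaluates the equations as $n\to\infty$, and Appendix~\ref{app:equiv} transfers the conclusions to all stable matchings by a known argument.

\subsection{Related Work}

\paragraph{The Original Proof.} The model and the equations are due to~\cite{WZ16}. The proof there (Appendix~B) is brief, but leaves both obstacles open. It applies a bound for a fixed number of independent proposals directly to the proposals of the algorithm. It also derives concentration from the assertion that the events ``student $s$ proposes to her $i$th choice'' are negatively correlated, which does not hold in every market of the model (Appendix~\ref{app:example} gives an example with three students). Uniqueness takes two further appendices: one builds a stable matching from each solution and repairs it along rejection chains, and the other shows that all stable matchings nearly coincide. Our Lemma~\ref{lem:contract} does the work of the correlation claim and of both these steps.

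\paragraph{Random Markets with Short Lists.} Immorlica and Mahdian~\cite{IM15} and Kojima and Pathak~\cite{KP09} showed that short lists leave few agents with several stable partners. They exploit the many universities that receive no proposal, and our contraction constant comes from the same source. Arnosti~\cite{Arn23} finds the limiting rank distribution when priorities are set by lottery, by approximating a Markov chain with a differential equation. His model allows unequal list lengths, capacities and popularities, but priorities do not depend on where a student ranks a school. In~\cite{Arn22} he studies a general continuum model with Poisson demand. He proves existence of a stable outcome by Tarski's theorem, then a rural hospital theorem and uniqueness, and compares the model with finite markets numerically. Growing list lengths, which we do not treat, are analyzed in~\cite{KMQ20} and, by message passing on trees, in~\cite{AASY25}.

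\paragraph{Sources of the Techniques.} Revealing preferences only when needed is Knuth's principle of deferred decisions~\cite{Knu76}. Storing the random choices of a process in stacks drawn in advance is a familiar device, used for instance by Diaconis and Fulton~\cite{DF91}. Lemma~\ref{lem:one} is a form of substitutability together with the law of aggregate demand~\cite{HM05}, and the link between monotonicity, conservation of mass and $\ell_1$ non-expansion goes back to Crandall and Tartar~\cite{CT80}. Schwartz and Song~\cite{SS21} apply bounded differences to a stable matching itself, which requires controlling how far one student's influence spreads. We apply it only to a single round of independent proposals. We are not aware of earlier work that uses one deck per rank and a contraction to analyze this market.

\section{Model and Preliminaries}

\subsection{The Model}

\textbf{Students and Universities.} There are $n$ students and $m=Mn\ge\max(K,2)$ universities, each with $L\ge 1$ seats. Independently of the others, each student lists $K$ distinct universities, chosen and ordered uniformly at random. She can be matched only to a university on her list.

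\textbf{Signals.} The $i$th university on a student's list sees a signal drawn independently from a distribution $D_i$ on the real line. Universities prefer higher signals, and prefer any applicant to an empty seat. Ties are broken at random.\footnote{Formally, each signal carries an independent uniform number in $[0,1]$ as a tie-breaker. The remaining ties have probability zero and are broken in any fixed order.} In~\cite{WZ16}, $D_1=D$ and $D_2=\dots=D_K=D'$, which models synergy between a student and her favorite university. We will not need this restriction.

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ for the $\ell_1$ norm. Asymptotics are for $n\to\infty$ with $K$ and $M$ fixed, and the constants in $O(\cdot)$ depend only on $K$ and $M$.

\subsection{Stable Matching and Probability Preliminaries}

\textbf{Deferred Acceptance.} A student and a university on her list \emph{block} a matching if she prefers it to her assignment, and it has a free seat or prefers her to one of its students. A matching with no blocking pair is \emph{stable}. Student-proposing deferred acceptance repeats the following step for as long as possible. The lowest-numbered unmatched student who has not exhausted her list proposes to the next university on it. That university holds the proposal and, if it now holds more than $L$, rejects the worst.

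\begin{theorem}[\cite{GS62,MW71}]
This algorithm outputs the student-optimal stable matching.
\end{theorem}

\textbf{Counting Rejections.} A \emph{proposal} consists of a type $i\in[K]$, a university and a signal. A student's $i$th proposal has type $i$. In any collection $P$ of proposals, call a proposal \emph{accepted} if it is among the $L$ best at its university, and \emph{rejected} otherwise. Let $r(P)\in\mathbb{Z}^K$ count the rejected proposals of each type.

Let $Q$ be the collection of all proposals made by the algorithm. Let $Y_in$ be the number of type $i$ among them, and let $Y_{K+1}n$ be the number of students left unmatched. Thus $(Y_i-Y_{i+1})n$ students get their $i$th choice. A university always holds the $L$ best proposals it has received (or all of them, if there are fewer), and every rejected student moves down her list. Hence the vector $Y=(Y_1,\dots,Y_{K+1})$ satisfies
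\begin{equation}\label{eq:exact}
Y=\bigl(1,\ r(Q)/n\bigr).
\end{equation}

\textbf{Bounded Differences.} Let $g$ be a function of $k$ independent random variables, such that changing any one of them changes $g$ by at most $1$. McDiarmid's inequality~\cite{McD89} states that
\begin{equation}\label{eq:mcd}
\Pr\bigl[\,|g-\E g|>t\,\bigr]\le 2e^{-2t^2/k}\qquad\text{for all }t>0.
\end{equation}

\subsection{Comparing Student and University Proposals}

In the admissions process of~\cite{WZ16} it is the universities that make offers. Their Theorem~2 says that this makes little difference. We do not need this fact for the main theorem, but for completeness Appendix~\ref{app:equiv} proves the following form of it by the method of~\cite{IM15,KP09}.

\begin{theorem}\label{thm:equiv}
For fixed $K$ and $M$, the expected number of students whose assignment is not the same in all stable matchings is $O(1)$.
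\end{theorem}

\section{Solving the model}

Imagine that all proposals are printed in advance. For each $i\in[K]$ there is a \emph{deck} of $n$ cards. Each card is a type $i$ proposal with a uniformly random university and a signal from $D_i$, all drawn independently. To test the guess that $x_in$ type $i$ proposals are made, we deal $x_in$ cards from each deck $i$ and count the rejections. A good guess should reproduce itself, as in~\eqref{eq:exact}.

Since $x_in$ need not be an integer, we round at random. Let $\theta$ be uniform on $[0,1)$ and independent of the decks. For $x\in[0,1]^{K+1}$, let $P(x)$ consist of the top $\lfloor x_in+\theta\rfloor$ cards of deck $i$, for every $i\in[K]$. This number has mean $x_in$, and equals $x_in$ when that is an integer. The coordinate $x_{K+1}$ is ignored.

\begin{definition}[\cite{WZ16}]
Let $f_i(x)\cdot n$ be the expected number of accepted type $i$ proposals in $P(x)$.\footnote{This is $f_i^{D,D',M,L}$ in~\cite{WZ16}, where the rounding is not specified. By Lemma~\ref{lem:one}, any other way of rounding up or down changes $f_i$ by at most $K/n$. The function depends on $n$; Section~\ref{sec:limit} shows that its limit can be used instead.}
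\end{definition}

\begin{theorem}\label{thm:main}
Fix $K$ and $M$, and let $L$ and $D_1,\dots,D_K$ be arbitrary. The system
\begin{equation}\label{eq:system}
x_1=1,\qquad x_{i+1}=x_i-f_i(x)\quad\text{for all } i\in[K]
\end{equation}
has exactly one solution $x^*\in[0,1]^{K+1}$, and $\E\|Y-x^*\|=O(\sqrt{\log n/n})$. Moreover, $y=\E Y$ satisfies
\[
y_1=1,\qquad y_{i+1}=y_i-f_i(y)\pm O\bigl(\sqrt{\log n/n}\bigr)\quad\text{for all } i\in[K].
\]
\end{theorem}

The first $K$ equations are those of~\cite{WZ16}. The last one only defines the unmatched fraction $x_{K+1}$.

\subsection{The Equations are a Contraction}\label{sec:proof}

Define the map $T$ from $[0,1]^{K+1}$ to itself by
\[
T(x)=\bigl(1,\ \E[r(P(x))]/n\bigr)=\bigl(1,\ x_1-f_1(x),\ \dots,\ x_K-f_K(x)\bigr).
\]
Then~\eqref{eq:system} reads $x=T(x)$. We show that $T$ is a contraction and that $Y$ is nearly a fixed point. Both facts come from the first lemma.

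\begin{lemma}\label{lem:one}
Adding a proposal to $P$ either leaves $r(P)$ unchanged or raises one coordinate by $1$. It leaves $r(P)$ unchanged if no proposal in $P$ names the same university. Replacing one proposal by another changes each coordinate of $r(P)$ by at most $1$, and changes $r(P)$ by at most $2$ in norm.
\end{lemma}

\begin{proof}
Only the recipient of the new proposal is affected. If it had fewer than $L$ proposals, it still rejects none. Otherwise it rejects those it rejected before and exactly one more. For a replacement, compare both collections with their common part.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $c=4^{-K/M}$. Then $\|T(x')-T(x)\|\le(1-c)\|x'-x\|$ for all $x,x'\in[0,1]^{K+1}$.
\end{lemma}

\begin{proof}
By the triangle inequality, we may assume that $x'$ is obtained from $x$ by raising one of the first $K$ coordinates by some $h\le 1/n$. With probability $hn$ over $\theta$, the collection $P(x')$ is $P(x)$ plus one card, and otherwise the two are equal. Given $\theta$, the universities on the cards are independent and uniform. So the new card's university appears on no card of $P(x)$ with probability at least $(1-1/m)^{Kn}\ge 4^{-Kn/m}=c$. By Lemma~\ref{lem:one},
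\[
\|T(x')-T(x)\|\le\tfrac1n\,\E\|r(P(x'))-r(P(x))\|\le\tfrac1n\cdot hn\cdot(1-c).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:near}
$\E\|Y-T(Y)\|=O(\sqrt{\log n/n})$.
\end{lemma}

\begin{proof}
Run deferred acceptance from the decks: to make her $i$th proposal, a student takes the top unused card of deck $i$. If it names a university she has already tried, she keeps the signal and \emph{redirects} the proposal to a uniformly random untried university. No deck runs short, as each student draws from it at most once. The past determines which deck is used next, and the unused cards are independent of the past. So, given the past, each proposal goes to a uniformly random untried university and has an independent signal from the right distribution. The run therefore has exactly the distribution it has in the model.

There are at most $Kn$ proposals, and each is redirected with conditional probability at most $K/m$. So the number $Z$ of redirections has $\E Z\le K^2/M$. The cards used are exactly $P(Y)$, and $Q$ is obtained from them by $Z$ replacements. By~\eqref{eq:exact} and Lemma~\ref{lem:one},
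\[
n\|Y-T(Y)\|\le 2Z+K\Delta,\qquad\text{where}\quad \Delta=\max_{i,\,x}\ \bigl|r_i(P(x))-\E[r_i(P(x))]\bigr|
\]
and the maximum is over $i\in[K]$ and $x_1,\dots,x_K\in\{0,\frac1n,\dots,1\}$.

For fixed $i$ and $x$, the count $r_i(P(x))$ is a function of the $Kn$ independent cards, and by Lemma~\ref{lem:one} each card affects it by at most $1$. Apply~\eqref{eq:mcd} with $t=K\sqrt{n\ln(n+1)}$ and take a union bound:
\[
\Pr[\Delta>t]\le K(n+1)^K\cdot 2(n+1)^{-2K}\le 2K/n.
\]
Since $\Delta\le n$ always, $\E\Delta\le t+2K$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:contract} and Banach's fixed-point theorem, $T$ has a unique fixed point $x^*$. Every $x\in[0,1]^{K+1}$ satisfies $\|x-x^*\|\le\|x-T(x)\|+(1-c)\|x-x^*\|$, that is,
\begin{equation}\label{eq:stable}
\|x-x^*\|\le\|x-T(x)\|/c.
\end{equation}
Taking $x=Y$ and using Lemma~\ref{lem:near} gives $\E\|Y-x^*\|=O(\sqrt{\log n/n})$. Finally,
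\[
\|y-T(y)\|\le\|y-x^*\|+\|T(x^*)-T(y)\|\le 2\|y-x^*\|\le 2\,\E\|Y-x^*\|.\qedhere
\]
\end{proof}

\subsection{Approximate Solutions are Unique}\label{sec:unique}

The equations in~\cite{WZ16} allow an error of $o(1)$. Inequality~\eqref{eq:stable} covers this case too, and gives their Theorem~4 and Corollary~1.

\begin{corollary}\label{cor:unique}
Fix $K$ and $M$. Suppose that $x_1,\dots,x_K\in[0,1]$ satisfy the first $K$ equations of~\eqref{eq:system} up to $o(1)$, and put $x_{K+1}=x_K-f_K(x)$. Then $\|x-x^*\|=o(1)$. With probability $1-o(1)$, the student-optimal stable matching gives $(x_i-x_{i+1})n\pm o(n)$ students their $i$th choice, for every $i\in[K]$.
\end{corollary}

\begin{proof}
The first claim is~\eqref{eq:stable}. With Theorem~\ref{thm:main} it gives $\E\|Y-x\|=o(1)$, and the second claim follows from Markov's inequality.
\end{proof}

By Theorem~\ref{thm:equiv} and Markov's inequality, the same counts hold for all stable matchings at once, including the one reached when universities propose.

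\section{Evaluating the equations}\label{sec:limit}

For computation it is convenient to remove the dependence of $f$ on $n$. The limit has the Poisson form that appears in~\cite{Arn22}. Let $p_j(\sigma)$ be the probability that a signal from $D_j$ beats the signal $\sigma$, tie-breakers included, and set
\[
\lambda_x(\sigma)=\frac1M\sum_{j=1}^K x_jp_j(\sigma),\qquad
\bar f_i(x)=x_i\cdot\E_{\sigma\sim D_i}\Bigl[\Pr\bigl[\mathrm{Poisson}(\lambda_x(\sigma))<L\bigr]\Bigr].
\]

\begin{proposition}
For fixed $K$ and $M$, we have $f_i(x)=\bar f_i(x)\pm O(1/n)$ uniformly in $x$. Theorem~\ref{thm:main} and Corollary~\ref{cor:unique} remain true with $\bar f$ in place of $f$, and the solution $x^*$ is then independent of $n$.
\end{proposition}

\begin{proof}
Condition on $\theta$, and on the university and signal $\sigma$ of a given type $i$ card in $P(x)$. The card is accepted exactly when fewer than $L$ other cards name its university and beat $\sigma$. The number of such cards is a sum of at most $Kn$ independent indicators. Their means are at most $1/m$ each, and add up to $\lambda_x(\sigma)\pm O(1/n)$. By Le Cam's inequality~\cite{LeC60}, a sum of independent indicators with means $q_k$ is within total variation distance $\sum q_k^2$ of $\mathrm{Poisson}(\sum q_k)$. Here this distance is $O(1/n)$, and shifting a Poisson mean by $O(1/n)$ costs another $O(1/n)$. Averaging over $\sigma$ and summing over the $x_in\pm1$ cards of type $i$ proves the first claim.

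Now define $\bar T$ from $\bar f$ as $T$ was defined from $f$. It satisfies Lemma~\ref{lem:contract}, as we see by letting $n\to\infty$, and it satisfies Lemma~\ref{lem:near} because it is within $O(1/n)$ of $T$. The theorem and the corollary were deduced from these two lemmas alone.
\end{proof}

\textbf{Example: Hidden Synergy.} Suppose that $L=1$ and all the $D_i$ are equal, and put $s=x_1+\dots+x_K$. Then $p_j(\sigma)$ is the same for all $j$ and is uniform on $[0,1]$, so $\bar f_i(x)=(1-\alpha)x_i$ with $1-\alpha=M(1-e^{-s/M})/s$. The solution has $x_i=\alpha^{i-1}$, and summing over $i\in[K]$ gives $M(1-e^{-s/M})=1-\alpha^K$. This is the case $L=1$ of~\cite[Proposition~1]{WZ16}.

\section{Discussion and Future Work}

The proof uses deferred acceptance only through the final count~\eqref{eq:exact} and the fact that cards are taken from the top of each deck. This is why each rank can have its own signal distribution at no cost, which is one way to model the synergy beyond first choices that~\cite{WZ16} raises as a future direction. The constant $1/c=4^{K/M}$ grows quickly, however, and the bound says nothing once $K$ is much larger than $\log n$. It would be interesting to find an equally short argument for the longer lists of~\cite{KMQ20}.

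\appendix

\section{Omitted Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

The argument is that of~\cite{IM15,KP09}, using the forced rejection of~\cite{MW71}. A student can have a second stable partner only if evicting her starts a chain of proposals that returns to her university before it reaches an empty one.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Fix a student $s$, and run deferred acceptance to obtain the matching $\mu$. If $s$ is matched, force $u=\mu(s)$ to reject her, which frees a seat at $u$, and let the algorithm continue to a matching $\mu'$. If $s$ is unmatched, put $\mu'=\mu$. Suppose that some stable matching $\nu$ has $\nu(s)\ne\mu(s)$.

First, no student is ever rejected by her partner in $\nu$. The forced rejection is not of this kind, so consider the first ordinary one that is, say of $a$ by $v=\nu(a)$. At that moment $v$ holds $L$ students that it prefers to $a$, and one of them, $b$, has $\nu(b)\ne v$. Since $b$ has not been rejected by $\nu(b)$, she prefers $v$ to her assignment in $\nu$. Then $(b,v)$ blocks $\nu$, a contradiction. So every student likes both $\mu$ and $\mu'$ at least as much as $\nu$. In particular, $s$ is matched in $\mu$.

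It follows that $\mu$ and $\mu'$ each match at least as many students as $\nu$. On the other hand, neither gives any university more students than $\nu$ does: that university would have a free seat in $\nu$, and would block $\nu$ with one of the extra students. Hence each university has the same number of students in $\mu$, $\mu'$ and $\nu$. So after the forced rejection, $u$ receives a new proposal, and none of the $X$ universities that are empty in $\mu$ receives one.

To bound the probability of this event, condition on the run up to $\mu$ and reveal the rest of each list only as needed. Until one of these $X+1$ universities receives a new proposal, nobody has tried any of the $X$ empty ones. Each proposal is uniform over the proposer's untried universities, so each empty university is at least as likely as $u$ to be reached first. Therefore
\[
\Pr[\text{$s$ has different assignments in two stable matchings}]\le\E\bigl[1/(X+1)\bigr].
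\]
Finally, $X$ is at least the number $X_0$ of universities on nobody's list. We have $\E X_0=m(1-K/m)^n=\Omega(n)$, and changing one list changes $X_0$ by at most $K$. Applying~\eqref{eq:mcd} to $X_0/K$ gives $\Pr[X_0<\E X_0/2]\le e^{-\Omega(n)}$. So $\E[1/(X+1)]=O(1/n)$, and we sum over the $n$ students.
\end{proof}

\section{Omitted Example from Section~1.2}\label{app:example}

We show that the events ``student $s$ proposes to her second choice'' can be positively correlated, contrary to the assertion in the proof of~\cite[Lemma~2]{WZ16}. The conclusion of that lemma is nevertheless true, by Theorem~\ref{thm:main}.

Take $n=m=3$, $K=2$ and $L=1$, with $D$ uniform on $[0,1]$ and $D'$ uniform on $[2,3]$, so that a second proposal always beats a first. Let $N$ be the number of second proposals. With probability $2/9$ the first choices are distinct and $N=0$. With probability $1/9$ they all coincide and $N=2$. Otherwise exactly one first proposal loses to another. Its owner then displaces a second student with probability $1/2$, who in turn displaces the third with probability $1/2$. Thus $N=1,2,3$ with probabilities $1/3$, $5/18$, $1/6$.

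By symmetry, a given student makes a second proposal with probability $\E N/3=25/54$. Two given students both do so with probability $\E[N(N-1)]/6=7/27$, which exceeds $(25/54)^2$.

\end{document}
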